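\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{The $W\log W$ threshold for likelihood-free variational Bayes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational Bayes (VB) with an intractable likelihood can be run with unbiased multilevel Monte Carlo gradients. For the score function gradient, the guarantee of He, Xu and Wang requires the ratio $W$ of the likelihood estimate to the likelihood to be positive, with moments of order above two for both $W$ and $\log W$. In this paper, we determine how far such conditions can be relaxed, for a Gaussian variational family and a proper posterior. For $1<p\le2$, we construct an unbiased gradient estimator with finite expected cost and a finite $p$th moment. It needs a $p$th moment of $W\log W$ and moments of order $p/(p-1)$ of the log-likelihood and log-prior, all weighted by the score. The estimate may vanish, so indicator kernels are covered. Conversely, if $(w\log w)^p$ is replaced by a function of smaller order, or $p/(p-1)$ by a smaller exponent, then no algorithm has these properties for all models. This holds already for a scalar parameter, even with adaptive sampling, derivatives or quasi-Monte Carlo points. When $W$ takes the place of $W\log W$ and bias is allowed, $n$ simulations give an error of order $n^{-(p-1)/p}\log n$, uniformly under bounds on these moments and the evidence. The rate holds for the gradient and, for a strongly concave objective, for the VB parameter. A scalar example shows that it cannot be improved.
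\end{abstract}

\section{Introduction}
The subject of this article is variational Bayes (VB) when the likelihood can only be simulated. Given data $y^*$, VB selects from a family $q_\lambda(\theta)$ the density closest to the posterior in Kullback--Leibler divergence. Equivalently, it maximizes the evidence lower bound (ELBO), usually by a stochastic gradient method. In approximate Bayesian computation (ABC) and in latent variable models, one has only an unbiased estimate of the likelihood. Since the ELBO involves the logarithm of the likelihood, substituting this estimate gives a biased gradient.

Several remedies are available. Tran et al.\ \cite{TNK} worked on an augmented space, and Ong et al.\ \cite{Ong} used a synthetic likelihood. He, Xu and Wang \cite{HXW} removed the bias by randomized multilevel Monte Carlo (MLMC) \cite{Giles,RG}, building on Goda et al.\ \cite{GHI,GHKF}, and combined it with randomized quasi-Monte Carlo (RQMC). Related MLMC estimators appear in \cite{IG,SC}. The guarantees in \cite{HXW} for Monte Carlo sampling are stated in terms of the ratio $W$ of the likelihood estimate to the likelihood. They require a moment of $W$ of order above two, together with either a moment of $\log W$ or a bounded logarithmic derivative of the estimate. As noted in \cite{HXW}, indicator kernels are excluded. Chopin et al.\ \cite{CCS} debiased the logarithm of a single mean under a second moment. Their finite variance guarantee requires tuning parameters in a range that depends on the unknown mean and variance, and in VB both vary with $\theta$.

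Less is known about what is impossible. Jacob and Thiery \cite{JT} ruled out certain nonnegative unbiased estimators, and Rainforth et al.\ \cite{Rain} showed that general-purpose nested schemes must be biased. Park et al.\ \cite{PJC} proved lower bounds for Gaussian variational inference with exact evaluations of the target. These results do not say how noisy a likelihood estimate VB can tolerate.

In this paper, we answer that question for a Gaussian family and a proper posterior. All moments in this paragraph are weighted by the score, and we take the log-likelihood and log-prior to be square integrable. We show that a second moment of $W\log W$ suffices for an unbiased gradient with finite variance and finite expected cost. Positivity and moments of $\log W$ are unnecessary. We also show that no moment of $W$ of smaller order suffices, whatever the algorithm. In particular, a finite relative variance of the likelihood estimate is not enough, although it is enough if the likelihood is bounded. The extra logarithm comes from the Bayesian structure of the problem. A rare large weight can conceal a peak of the likelihood, and finiteness of the evidence limits the height of that peak to a power of the weight. The results extend to $p$th moments with $1<p\le2$, where the log-likelihood needs a moment of the conjugate order. Allowing bias does not remove the logarithm: with bounds on second moments and the evidence alone, the worst-case error after $n$ simulations has order $n^{-1/2}\log n$. Our upper bounds hold in every dimension, and the lower bounds are proved for a scalar parameter.

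We proceed as follows. Section~\ref{se:VB} fixes the setting and recalls the conditions of \cite{HXW}. Section~\ref{se:upper} constructs the estimator, and Section~\ref{se:lower} shows that its conditions are sharp. Section~\ref{se:rates} gives the optimal rates for possibly biased algorithms. Section~\ref{se:RQMC} treats RQMC, Section~\ref{se:ABC} works out an ABC example, and Section~\ref{se:concl} contains some final comments.

\section{Variational Bayes with a simulated likelihood}\label{se:VB}
Let $\pi(\theta)>0$ be the prior density. The likelihood is an expectation $\E[f(x;y^*)\mid\theta]$ over a latent variable $x$, which is generated from $\theta$ and a uniform vector $v\in(0,1)^s$. Write $F(\theta,v)\ge0$ for the resulting value of $f(x;y^*)$. We call $F$ the \emph{model}, and we assume throughout that the likelihood and the evidence satisfy
\[
\ell(\theta):=\int F(\theta,v)\dd v\in(0,\infty),\qquad
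p(y^*):=\int\pi(\theta)\ell(\theta)\dd\theta<\infty .
\]
Any positive $F$ arises from a statistical model: let $y$ be exponential with rate $x=F(\theta,v)$ and observe $y^*=0$.

Let $q_\lambda$ be a Gaussian density, parameterized by its mean and Cholesky factor. Expectations are over $\theta\sim q_\lambda$ and an independent uniform $v$, unless indicated otherwise. The ELBO and its score function (SF) gradient are
\begin{equation}\label{eq:elbo}
L(\lambda)=\E\Big[\log\frac{\pi(\theta)\ell(\theta)}{q_\lambda(\theta)}\Big],\qquad
\nabla L(\lambda)=\E\Big[\nabla_\lambda\log q_\lambda(\theta)\,\log\frac{\pi(\theta)\ell(\theta)}{q_\lambda(\theta)}\Big].
\end{equation}
Our conditions involve the variables
\[
W=\frac{F(\theta,v)}{\ell(\theta)},\quad
G=1+\norm{\nabla_\lambda\log q_\lambda(\theta)},\quad
\Xi=GW,\quad
D=G\Big(|\log\ell(\theta)|+\Big|\log\frac{\pi(\theta)}{q_\lambda(\theta)}\Big|\Big).
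\]
The factor $G$ grows quadratically in $\theta$ and has moments of all orders. In every model below, $D$ has a moment of order above one. By H\"older's inequality, this justifies the differentiation under the integral in \eqref{eq:elbo}.

For the SF gradient, \cite[Section 3.1]{HXW} assumes that $W>0$ and that
\begin{equation}\label{eq:hxw}
\E[W^{p_1}]<\infty,\qquad
\E\big[(1+|\log W|^{p_2})\norm{\nabla_\lambda\log q_\lambda(\theta)}^{p_2}\big]<\infty
\end{equation}
for some $p_1,p_2>2$ with $(p_1-2)(p_2-2)>4$. For the re-parameterization (RP) gradient, \cite[Section 3.2]{HXW} assumes that $\E[W^{p_1}]<\infty$ for some $p_1>2$ and that $\nabla_\lambda\log F$ is bounded, where $\theta$ is written as an affine function of a standard normal vector. In both cases the MLMC corrections decay fast enough for finite variance and finite expected cost. Either set of assumptions implies that $\Xi$ has a moment of order above two. For finite variance we shall also assume $\E[D^2]<\infty$. This says only that the likelihood and prior terms in \eqref{eq:elbo} would be square integrable if $\ell$ were known.

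For the lower bounds, we allow a very general notion of \emph{algorithm}. It knows the prior and the variational family, and it has a random seed. It chooses query points $(\theta_i,v_i)$ one at a time, as measurable functions of the seed and the earlier answers. Each answer consists of the value of $F$ at the query point and, for smooth $F$, all its partial derivatives there. The decision to stop and the output are determined in the same way. The \emph{cost} is the number of queries. This covers the SF and RP methods with any level distribution, as well as RQMC, control variates, importance sampling and fitted surrogates. Our own algorithms use only values of $F$.

\section{Unbiased gradients for variational Bayes}\label{se:upper}
Fix $p\in(1,2]$ and put $p'=p/(p-1)$. In this section, $C$ denotes constants depending only on $p$. We write $\log^+x=\max(\log x,0)$, with $\log^+0=0$.

\subsection{The logarithm of a mean}
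Suppose that we can draw independent copies of a variable $X\ge0$ with unknown mean $\mu\in(0,\infty)$ and unknown relative moment $\kappa=\E[(X/\mu)^p]\in[1,\infty)$. For $t>0$, define
\[
m(t)=\E[\min(X,t)]=\int_0^t\PP(X>u)\dd u,\qquad \nu(t)=\frac{m(t)}{t},
\]
and set $\nu(0)=1$. Then $m$ increases to $\mu$, while $\nu$ is positive and nonincreasing with $\PP(X\ge t)\le\nu(t)\le1$. For any $a>0$,
\begin{equation}\label{eq:split}
\log\mu=\log a+\log\nu(a)+\log\frac{\mu}{m(a)} .
\end{equation}

Let $X_0,X_1,\dots$ be copies of $X$ and let $U_1,U_2,\dots$ be uniform on $(0,1)$, all independent. Put $Y_n=X_n/U_n$. Since $\PP(Y_n>t)=\nu(t)$, the time $T_t=\min\{n\ge1:Y_n>t\}$ is geometric, with $\E[T_t]=1/\nu(t)$ and $\E[T_t^2]\le2/\nu(t)^2$. The second term in \eqref{eq:split} can be estimated by inverse binomial sampling \cite{DeGroot,OAM}: the sum $H_a=\sum_{k=1}^{T_a-1}1/k$ satisfies
\begin{equation}\label{eq:ibs}
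\E[H_a]=-\log\nu(a),\qquad \mathrm{Var}(H_a)=\sum_{k\ge1}\frac{(1-\nu(a))^k}{k^2}\le2 .
\end{equation}
For the third term, we use
\[
Q_a=\int_a^{\max(a,X_0)}T_t\,\frac{\mathrm{d}t}{t}
=\sum_{n\ge0}\log^+\frac{X_0}{\max(a,Y_1,\dots,Y_n)} .
\]
Computing $Q_a$ takes one draw of $X$ if $X_0\le a$, and $1+T_{X_0}$ draws otherwise. This is path sampling \cite{GM,RJP} along the truncated weights $\min(X,t)$. The time $T_{X_0}$ is a holding time of the independent Metropolis--Hastings chain, whose tails under moment conditions were studied in \cite{DJKW}. We prove the estimates we need directly.

\begin{lemma}\label{lem:Q}
Let $K=(2\kappa)^{1/(p-1)}$. Then $\PP(X\ge\mu/4)\ge1/(4K)$ and $\E[\nu(X)^{-p}]\le C\kappa$. Moreover, for every $a>0$,
\[
\E[Q_a]=\log\frac{\mu}{m(a)},\qquad \E[Q_a^p]\le C\kappa\Big(1+\log\frac{\mu}{m(a)}\Big)^p .
\]
\end{lemma}

\begin{proof}
By scaling, assume $\mu=1$. Since $\E[X;X>K]\le\kappa K^{1-p}=1/2$, we have
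\[
1/2\le m(K)\le1/4+K\,\PP(X\ge1/4),
\]
which proves the first claim. It also follows that $1/\nu(t)\le2K$ for $t\le K$ and $1/\nu(t)\le2t$ for $t>K$. The bound $\nu(t)\ge\PP(X\ge t)$ implies $\PP(1/\nu(X)>u)\le1/u$ for $u>0$. Therefore
\[
\E[\nu(X)^{-p}]\le\int_0^{2K}p\,u^{p-2}\dd u+2^p\kappa=2^p(p'+1)\kappa .
\]

By Tonelli's theorem,
\[
\E[Q_a]=\int_a^\infty\frac{\PP(X>t)}{m(t)}\dd t=\log\frac{\mu}{m(a)}.
\]
For $a\le t\le x$ we have $m(t)\ge\max\{m(a),t\nu(x)\}$. Minkowski's integral inequality thus gives, for $x>a$,
\[
\E[Q_a^p\mid X_0=x]^{1/p}\le\int_a^x\frac{\sqrt2\dd t}{m(t)}
\le\int_0^x\frac{\sqrt2\dd t}{\max\{m(a),t\nu(x)\}}
=\frac{\sqrt2}{\nu(x)}\Big(1+\log\frac{m(x)}{m(a)}\Big).
\]
Use $m(x)\le\mu$, take the $p$th power and average over $X_0$.
\end{proof}

A large $a$ makes $H_a$ expensive, while a small $a$ makes $Q_a$ noisy. Algorithm~\ref{alg} uses a pilot run to choose both $a$ and the number of copies of $Q_a$. For $p<2$, the pilot run is cut off at random, as in \cite{RG}. For $p=2$, there is no cutoff and $t_n=e^{-\sqrt n}$.

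\begin{algorithm}[ht]
\caption{Unbiased estimation of $\log\mu$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\beta=(p-1)^2/p$ and $t_n=\exp(-n^\beta)$. Draw $R\in\{1,2,\dots,\infty\}$ with $\PP(R\ge n)=n^{p-2}$.
\STATE Draw copies of $X$ until the first index $N$ for which the $N$th copy is at least $t_N$. If $R$ copies have been drawn without success, return $Z=0$.
\STATE Draw further copies $X_1',\dots,X_N'$ and set $a=\max(t_N,X_1',\dots,X_N')$.
\STATE Using fresh draws, generate $H_a$ and independent copies $Q_a^{(1)},\dots,Q_a^{(N)}$ of $Q_a$. Set
\[Z'=\log a-H_a+\frac1N\sum_{i=1}^NQ_a^{(i)}.\]
\STATE Return $Z=N^{2-p}Z'$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:log}
If $X\ge0$, $0<\mu<\infty$ and $\kappa<\infty$, then the output of Algorithm~\ref{alg} satisfies
\[
\E[Z]=\log\mu,\qquad \E|Z|^p\le C\big(\kappa(1+\log^+\mu)^p+|\log\mu|^{p'}\big),
\]
and the expected number of draws of $X$ is at most $C(\kappa+|\log\mu|^{p'})$.
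\end{theorem}

\begin{proof}
Define $N$, $a$ and $Z'$ by running steps 2--4 without the cutoff. They are independent of $R$, and $Z=N^{2-p}\one\{R\ge N\}Z'$.

Put $\omega_n=\PP(X\ge t_n)$ and $n_0=(\log^+(4/\mu))^{1/\beta}$. By Lemma~\ref{lem:Q}, $\omega_n\ge1/(4K)$ for $n>n_0$, so $\E[N]\le n_0+4K$. Since $p-1\le1$ and $(p-1)/\beta=p'$, Jensen's inequality gives
\begin{equation}\label{eq:N}
\E[N^{p-1}]\le C(\kappa+|\log\mu|^{p'}).
\end{equation}
From $\PP(N=n)=\PP(N\ge n)\,\omega_n$ we also get
\begin{equation}\label{eq:omega}
\E\Big[\frac1{N^2\omega_N}\Big]\le2,\qquad
\E\Big[\frac{N^{p-2}}{\omega_N}\Big]\le\sum_{n\ge1}n^{p-2}\,\PP(N\ge n)\le\frac{\E[N^{p-1}]}{p-1}.
\end{equation}

We first bound the moment. Independent centered variables $\xi_i$ satisfy $\E|\sum_i\xi_i|^p\le2\sum_i\E|\xi_i|^p$ for $1\le p\le2$ \cite{BE}. Together with \eqref{eq:split}, \eqref{eq:ibs} and Lemma~\ref{lem:Q}, this yields $\E[Z'\mid N,a]=\log\mu$ and
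\[
\E\big[|Z'|^p\mid N,a\big]\le C(1+|\log\mu|)^p+C\kappa N^{1-p}\Big(1+\log\frac{\mu}{m(a)}\Big)^p .
\]
Averaging over $R$ gives $\E|Z|^p=\E[N^{(2-p)(p-1)}|Z'|^p]$. Because $(2-p)(p-1)+1-p=-\beta p$,
\begin{equation}\label{eq:two}
\E|Z|^p\le C\,\E\big[N^{(2-p)(p-1)}(1+|\log\mu|)^p\big]
+C\kappa\,\E\Big[N^{-\beta p}\Big(1+\log\frac{\mu}{m(a)}\Big)^p\Big].
\end{equation}
By the inequality $x^{2-p}y^{p-1}\le x+y$, the first expectation is at most $\E[N^{p-1}]+(1+|\log\mu|)^{p'}$, and \eqref{eq:N} applies. For the second, note that $m(a)\ge m(t_N)\ge t_N\omega_N$. Hence
\[
\log\frac{\mu}{m(a)}\le\log^+\mu+N^\beta+2\log N+\log^+\frac1{N^2\omega_N}.
\]
We have $\log N\le N^\beta/\beta$ and $(\log^+x)^p\le Cx$. By \eqref{eq:omega}, the second expectation in \eqref{eq:two} is therefore at most $C(1+\log^+\mu)^p$. This proves the moment bound. In particular $Z$ is integrable, and $\E[Z]=\E[Z']=\log\mu$.

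We now bound the cost. Step 2 uses $\min(N,R)$ draws, whose mean is the sum in \eqref{eq:omega}. Given $N$, steps 3 and 4 are executed with probability $N^{p-2}$. Their expected cost is then
\begin{equation}\label{eq:cost}
2N+\E\Big[\frac1{\nu(a)}\Bigm|N\Big]+N\,\E\Big[\frac{\one\{X_0>a\}}{\nu(X_0)}\Bigm|N\Big],
\end{equation}
where $X_0$ is a fresh copy of $X$. Since
\[
\frac1{\nu(a)}\le\frac1{\omega_N}+\Big(\sum_{i=1}^N\nu(X_i')^{-p}\Big)^{1/p},
\]
Lemma~\ref{lem:Q} bounds the middle term of \eqref{eq:cost} by $1/\omega_N+C(N\kappa)^{1/p}$. By exchangeability, $\PP(X_0>a\mid N)\le1/(N+1)$. H\"older's inequality then bounds the last term by $C(N\kappa)^{1/p}$. Finally,
\[
N^{p-2}(N\kappa)^{1/p}=\kappa^{1/p}(N^{p-1})^{1/p'}\le\kappa+N^{p-1}.
\]
The cost bound follows from \eqref{eq:N} and \eqref{eq:omega}.
\end{proof}

The moment bound is asymmetric: $\kappa$ is multiplied only by the positive part of $\log\mu$. This is the part that the evidence controls.

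\subsection{Score function gradient}
Draw $\theta\sim q_\lambda$ and apply Algorithm~\ref{alg} to
\[
X=F(\theta,v)\min\{1,\pi(\theta)/q_\lambda(\theta)\}.
\]
Given $\theta$, the relative moment of $X$ is $\kappa(\theta)=\E[W^p\mid\theta]$. Its mean $\mu(\theta)$ satisfies
\begin{equation}\label{eq:mu}
\mu(\theta)\le\ell(\theta),\qquad \E[\mu(\theta)]\le p(y^*),\qquad G\,|\log\mu(\theta)|\le D .
\end{equation}
Our joint estimator of $(L(\lambda),\nabla L(\lambda))$ is
\begin{equation}\label{eq:V}
V=\big(1,\nabla_\lambda\log q_\lambda(\theta)\big)\Big(Z+\log^+\frac{\pi(\theta)}{q_\lambda(\theta)}\Big).
\end{equation}

\begin{theorem}\label{thm:upper}
Let $1<p\le2$. Suppose that $p(y^*)<\infty$, that $\E[D^{p'}]<\infty$, and that one of the following holds:
\begin{enumerate}
\item[(i)] $\E[\Xi^p\log^p(e+\Xi)]<\infty$;
\item[(ii)] $\E[\Xi^p]<\infty$ and $\ell$ is bounded.
\end{enumerate}
Then $V$ is unbiased for $(L(\lambda),\nabla L(\lambda))$, $\E\norm{V}^p<\infty$, and the expected cost of $V$ is finite.
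\end{theorem}

\begin{proof}
In both cases $\kappa(\theta)<\infty$ almost surely. By Theorem~\ref{thm:log}, $\E[V\mid\theta]$ is the pair of integrands in \eqref{eq:elbo}, and the expected cost is at most $C(\E[\Xi^p]+\E[D^{p'}])$. Using $G\ge1$, $p\le p'$ and $\E[\Xi^p\mid\theta]\ge1$, we also obtain
\begin{equation}\label{eq:cond}
\E\big[\norm{V}^p\mid\theta\big]\le C\,\E[\Xi^p\mid\theta]\,(1+\log^+\mu(\theta))^p+CD^{p'} .
\end{equation}
In case (ii), $\mu(\theta)$ is bounded and the proof is complete. For case (i), we use
\begin{equation}\label{eq:young}
\xi^p(1+\log^+\mu)^\gamma\le C\big(\xi^p\log^\gamma(e+\xi)+\mu\big),\qquad \xi,\mu\ge0,\quad 0\le\gamma\le p .
\end{equation}
Indeed, if $\mu\le(e+\xi)^4$, then $1+\log^+\mu\le5\log(e+\xi)$. Otherwise $\mu>1$ and $\xi^p\le\sqrt\mu$, so the left side is at most $\sqrt\mu\,(1+\log\mu)^2\le C\mu$. Taking $\gamma=p$ and using \eqref{eq:mu} gives
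\[
\E\norm{V}^p\le C\big(\E[\Xi^p\log^p(e+\Xi)]+p(y^*)+\E[D^{p'}]\big)<\infty .\qedhere
\]
\end{proof}

The estimator depends on $p$ but needs no knowledge of the moments, the evidence or a bound on $\ell$. With $p=2$ and $\E[D^2]<\infty$, the theorem shows that the first condition in \eqref{eq:hxw} is sufficient on its own, for any $p_1>2$.

\section{Lower bounds for unbiased gradients}\label{se:lower}
We now show that the conditions of Theorem~\ref{thm:upper} cannot be relaxed. In the \emph{scalar setting}, $\theta\in\R$, $v\in(0,1)$, the prior is the standard normal density $\varphi$, and $q_\lambda=N(\lambda_1,\lambda_2^2)$. We work at $\lambda^\circ=(0,1)$, where $D=G|\log\ell|$ and the first component of the gradient is
\[
g(F)=\int\theta\,\varphi(\theta)\log\ell(\theta)\dd\theta .
\]
Call an algorithm \emph{$p$-admissible} for $F$ if, when run on $F$, its expected cost is finite and its output has mean $g(F)$ and a finite $p$th moment. No uniformity over models is required.

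\begin{theorem}\label{thm:lower}
Let $1<p\le2$ and let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing. In each of the following cases, no algorithm is $p$-admissible for all smooth positive models in the scalar setting that have finite evidence and the stated properties.
\begin{enumerate}
\item[(a)] Suppose $\Phi(w)=o((w\log w)^p)$ as $w\to\infty$. The models satisfy $\E[\Phi(\Xi)]<\infty$, and $D$ and $G|\log W|$ have moments of all orders.
\item[(b)] Suppose $1<k<p'$. The models satisfy $\ell\le1$, $\E[D^k]<\infty$, and $\E[\Xi^{p+\epsilon}]<\infty$ for some $\epsilon>0$.
\item[(c)] Suppose $\Phi(w)=o(w^p)$ as $w\to\infty$. The models satisfy $1\le\ell\le3$ and $\E[\Phi(\Xi)]<\infty$, and $\nabla_\lambda\log F$ is bounded.
\end{enumerate}
\end{theorem}

The proof combines the hidden bumps of Bakhvalov \cite{Bakh} with a gliding hump argument. A \emph{move} of size $N$ and gain $\delta>0$ from a model $F$ is a list of $N$ smooth functions $h\ge0$ with pairwise disjoint supports, each satisfying $g(F+h)\ge g(F)+\delta$. Supports and local finiteness are understood in the open set $\R\times(0,1)$.

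\begin{lemma}\label{lem:hump}
Starting from $F_0$, form $F_j=F_{j-1}+h_j$ for $j\ge1$, where $h_j$ is any member of a move from $F_{j-1}$ that is permitted at stage $j$. Suppose that, whatever the earlier choices, there are permitted moves with $N$ and $\delta^pN^{p-1}$ both arbitrarily large. Suppose also that, for all choices, the supports of the $h_j$ are locally finite, and every $F_j$ and $F_\infty=F_0+\sum_jh_j$ belong to a class $\mathcal M$. Then no algorithm is $p$-admissible for all of $\mathcal M$.
\end{lemma}

\begin{proof}
Assume that such an algorithm exists, and run it on all models with the same seed. We choose the $h_j$ inductively. Let $Z_j$ be the output on $F_j$ and let $\tau_j<\infty$ be the expected cost.

Given a move from $F_{j-1}$, let $h_j$ be the member whose support is least likely to be queried in the run on $F_{j-1}$. Let $B_j$ be the event that this support is queried. Disjointness gives $\PP(B_j)\le\tau_{j-1}/N$. Outside $B_j$, the runs on $F_{j-1}$ and $F_j$ coincide. By unbiasedness and H\"older's inequality,
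\[
\delta\le\E[(Z_j-Z_{j-1});B_j]\le\big(\E|Z_j-Z_{j-1}|^p\big)^{1/p}\,(\tau_{j-1}/N)^{1/p'} .
\]
That is, $\tau_{j-1}^{p-1}\,\E|Z_j-Z_{j-1}|^p\ge\delta^pN^{p-1}$. The variables $Z_0,\dots,Z_{j-1}$ are already fixed and have finite $p$th moments. We can therefore choose the move so that
\[
\E|Z_j|^p\ge j,\qquad \E\big[|Z_i|^p;B_j\big]\le2^{-j}\quad\text{for all }i<j .
\]

Outside $\bigcup_{j>i}B_j$, the runs on $F_i,F_{i+1},\dots$ all coincide and avoid the supports of $h_j$ for $j>i$. By local finiteness, $F_\infty$ agrees with $F_i$ near each query point of this run. So the run on $F_\infty$ is also the same, and its output satisfies
\[
\E|Z_\infty|^p\ge\E|Z_i|^p-\sum_{j>i}\E\big[|Z_i|^p;B_j\big]\ge i-1
\]
for every $i$. This contradicts admissibility for $F_\infty$.
\end{proof}

Fix a smooth function $\eta:\R\to[0,1]$ with compact support in $(0,1)$ and $\int\eta=1/2$. For an interval $I$, let $\eta_I$ be $\eta$ moved affinely from $[0,1]$ to $I$. If $I'\subset[0,1]$ has length $1/K$, then $b_{I'}=2K\eta_{I'}$ is a probability density. Our main perturbation is
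\begin{equation}\label{eq:bump}
h(\theta,v)=\big(K^{(p-1)\eta_I(\theta)}-1\big)\,b_{I'}(v).
\end{equation}
Suppose that it is added to a model equal to $1$ on $I\times(0,1)$. For $\theta\in I$, we then have $W=\ell^{-1}+(1-\ell^{-1})b_{I'}(v)$ and
\begin{equation}\label{eq:bumpprop}
\log\ell(\theta)=(p-1)\eta_I(\theta)\log K,\qquad \frac1K\le W\le2K,\qquad W\le1\ \text{ if }v\notin I' .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In each case we verify the hypotheses of Lemma~\ref{lem:hump}. The moment estimates below apply both to $F_\infty$ and to every $F_j$.

(a) Replacing $\Phi(w)$ by $\Phi(w)+w^p$ only shrinks the class, so assume $\Phi(w)\ge w^p$. Start from $F_0\equiv1$. At stage $j$, put $\Gamma_j=2\max_{[j,j+1]}G$. For an integer $K\ge2$, let
\[
J=\big\lceil2^j\Phi(\Gamma_jK)/K\big\rceil\ge2^jK^{p-1}.
\]
Divide $[j,j+1]$ into $J$ equal intervals $I$ and $[0,1]$ into $K$ equal intervals $I'$. By \eqref{eq:bumpprop}, the functions \eqref{eq:bump} form a move with
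\[
N=JK,\qquad \delta=\frac{(p-1)\varphi(j+1)\log K}{2J}.
\]
For fixed $j$, we have $J=o(K^{p-1}\log^pK)$ as $K\to\infty$. Thus $\delta^pN^{p-1}$, a constant multiple of $K^{p-1}(\log K)^p/J$, tends to infinity.

Let $J_j,K_j$ be the values chosen at stage $j$. The supports are locally finite, so the models are smooth, and they are at least $1$. Since $\varphi\le1$, \eqref{eq:bumpprop} gives
\begin{gather*}
\E[\Phi(\Xi)]\le\E[\Phi(G)]+\sum_j\frac{\Phi(\Gamma_jK_j)}{J_jK_j}\le\E[\Phi(G)]+1,\qquad
p(y^*)\le1+\sum_j\frac{K_j^{p-1}}{J_j}\le2,\\
\E\big[(|\log\ell|+|\log W|)^r\big]\le\sum_j\frac{(2\log(2K_j))^r}{J_j}\le C_{p,r}\sum_j\frac{K_j^{p-1}}{J_j}<\infty\qquad(r\ge1).
\end{gather*}
As $\Phi$ grows at most polynomially and $G$ has all moments, the models have the required properties.

(b) Choose $r\in(k,p')$, so that $p(1-1/r)<1$. Then choose $u,\epsilon>0$ with
\[
p(1-1/r)<u(p-1)<u(p-1+\epsilon)<1 .
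\]
For $i\ge1$, let $d_i=\exp(-i^3)$, $I_i=[i,i+d_i]$ and $K_i=\lceil d_i^{-u}\rceil$. Start from
\[
F_0(\theta,v)=\exp\Big(-\sum_id_i^{-1/r}\eta_{I_i}(\theta)\Big).
\]
At each stage, select an index $i$ not used before and divide $[0,1]$ into $K_i$ equal intervals $I'$. Each of the smooth functions $h=\one_{I_i}(\theta)(1-F_0)b_{I'}(v)$ raises the likelihood on $I_i$ to $1$. They form a move with $N=K_i$ and $\delta=\varphi(i+1)d_i^{1-1/r}/2$. As $i\to\infty$,
\[
\delta^pN^{p-1}\ge\big(\varphi(i+1)/2\big)^p\exp\big(i^3[u(p-1)-p(1-1/r)]\big)\to\infty .
\]
The supports are locally finite, and $F_0\le\ell\le1$. Moreover, $W\le2K_i$ on a selected rectangle $I_i\times I'$, and $W\le1$ outside the selected rectangles. Since $\varphi$ times any power of $G$ is bounded,
\[
\E[D^k]\le C\sum_id_i^{1-k/r}<\infty,\qquad
\E[\Xi^{p+\epsilon}]\le\E[G^{p+\epsilon}]+C\sum_id_iK_i^{p-1+\epsilon}<\infty .
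\]

(c) Let $\Psi(w)=w+\E[\Phi((1+ew)G)]$. By dominated convergence, $\Psi(w)=o(w^p)$. Start from $F_0\equiv1$. At stage $j$, take $w\ge1$, divide $[2^{-j},2^{1-j}]$ into $N=\lceil\Psi(w)\rceil$ equal intervals $I'$, and use the functions $h=w\,e^{\eta(\theta)}\eta_{I'}(v)$. The chosen supports are locally finite in $\R\times(0,1)$.

Every resulting model has the form $F=1+e^{\eta(\theta)}S(v)$ with $S\ge0$. Its likelihood is $\ell=1+ze^{\eta(\theta)}$, where $z=\int S$. Stage $j$ increases $z$ by $2^{-j-1}w/N\le2^{-j-1}$. Hence $0\le z\le1/2$ and $1\le\ell\le3$. Using $\int\theta\varphi(\theta)\dd\theta=0$, we find
\[
\frac{\mathrm{d}g}{\mathrm{d}z}=\int_0^1\frac{\theta\varphi(\theta)(e^{\eta(\theta)}-1)}{(1+ze^{\eta(\theta)})(1+z)}\dd\theta\ge c_0>0,\qquad 0\le z\le\frac12 .
\]
So the move has gain $\delta=c_02^{-j-1}w/N$. The quantity $\delta^pN^{p-1}$ is a constant multiple of $w^p/N$, which tends to infinity with $w$.

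Since $W\le1+eS(v)$,
\[
\E[\Phi(\Xi)]\le\E[\Phi(G)]+\sum_j2^{-j}\Psi(w_j)/N_j<\infty.
\]
Finally, at $\lambda^\circ$ we have $\nabla_\lambda\log F=(1,\theta)\,\partial_\theta\log F$. This is bounded, because $|\partial_\theta\log F|\le|\eta'(\theta)|$.
\end{proof}

Take $p=2$. The models in (a) are positive and satisfy the second condition of \eqref{eq:hxw} for every $p_2$. Even for them, $\E[\Xi^2\log^\gamma(e+\Xi)]<\infty$ guarantees an unbiased gradient with finite variance and finite expected cost if and only if $\gamma\ge2$. The models in (a) need not have a bounded $\nabla_\lambda\log F$. Under that additional hypothesis of the RP theorem in \cite{HXW}, part (c) shows that the moment exponent cannot be lowered below two.

\section{Optimal rates of convergence}\label{se:rates}
One might hope to avoid the logarithm by accepting a small bias. We show that this is not possible. For $1<p\le2$ and $0\le\gamma\le p$, consider the models satisfying
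\begin{equation}\label{eq:class}
p(y^*)+\E[D^{p'}]+\E[\Xi^p\log^\gamma(e+\Xi)]\le A,
\end{equation}
and define, for $n\ge3$,
\[
e_n=n^{-(p-1)/p}(\log n)^{1-\gamma/p}.
\]

\begin{theorem}\label{thm:rateup}
There is a constant $C=C(p,A)$ such that the following hold for all $n\ge3$.
\begin{enumerate}
\item[(i)] An algorithm with expected cost at most $Cn$ estimates $(L(\lambda),\nabla L(\lambda))$ with root mean squared error at most $Ce_n$, for every model satisfying \eqref{eq:class} at $\lambda$.
\item[(ii)] Let $\Lambda$ be a compact convex set of parameters and let $\alpha>0$. An algorithm with expected cost at most $Cn$ estimates $\lambda^*=\arg\max_\Lambda L$ with root mean squared error at most $Ce_n/\alpha$, for every model that satisfies \eqref{eq:class} at all $\lambda\in\Lambda$ and whose ELBO is $\alpha$-strongly concave on $\Lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
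We truncate the estimator \eqref{eq:V}, as is usual for heavy-tailed means \cite{BCL}. Let $t=ne_n$ and $\tilde V=V\one\{\norm V\le t\}$. By Theorem~\ref{thm:log}, its expected cost is at most $C$. Let $B=\{\mu(\theta)\le n\}$, so that $\PP(B^c)\le A/n$ by \eqref{eq:mu}. On $B$,
\[
(1+\log^+\mu)^p\le(2\log n)^{p-\gamma}(1+\log^+\mu)^\gamma.
\]
Thus \eqref{eq:cond} and \eqref{eq:young} give $\E[\norm V^p;B]\le C(\log n)^{p-\gamma}=Ct^p/n$. It follows that
\[
\E\norm{\tilde V}^2\le t^{2-p}\,\E[\norm V^p;B]+t^2\,\PP(B^c)\le Ct^2/n=Cne_n^2 .
\]
The conditional mean $\E[V\mid\theta]$ has norm at most $D$ and expectation $(L,\nabla L)$. Splitting according to $B$, we obtain
\[
\norm{\E[\tilde V]-(L,\nabla L)}\le t^{1-p}\,\E[\norm V^p;B]+t\,\PP(B^c)+\E[D;B^c]\le Ct/n+An^{-1/p}\le Ce_n ,
\]
where we used H\"older's inequality and $p\le p'$. Averaging $n$ independent copies of $\tilde V$ proves (i).

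For (ii), we use projected stochastic gradient ascent with the step sizes $\rho_k=2/(\alpha(k+1))$ of \cite{LSB}. Start at any $\lambda^{(1)}\in\Lambda$. For $k=1,\dots,n$, add to $\lambda^{(k)}$ the gradient part of a fresh copy of $\rho_k\tilde V$ computed at $\lambda^{(k)}$, and project onto $\Lambda$. Each gradient estimate has conditional bias at most $\varepsilon$ and conditional second moment at most $n\varepsilon^2$, where $\varepsilon=Ce_n$.

Strong concavity gives $\langle\nabla L(\lambda),\lambda-\lambda^*\rangle\le-\alpha\norm{\lambda-\lambda^*}^2$ on $\Lambda$. Since $2\varepsilon x\le\alpha x^2+\varepsilon^2/\alpha$, the errors $a_k=\E\norm{\lambda^{(k)}-\lambda^*}^2$ satisfy
\[
a_{k+1}\le(1-\alpha\rho_k)a_k+\rho_k\varepsilon^2/\alpha+\rho_k^2n\varepsilon^2 .
\]
Multiplying by $k(k+1)$ gives
\[
k(k+1)a_{k+1}\le(k-1)k\,a_k+(2k+4n)\varepsilon^2/\alpha^2.
\]
Summing over $k\le n$, we get $a_{n+1}\le5\varepsilon^2/\alpha^2$.
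\end{proof}

\begin{theorem}\label{thm:ratelow}
Take the scalar setting with $\Lambda=[-1,1]\times[1/2,2]$. There are constants $A_0,c>0$, depending only on $p$ and $\gamma$, with the following property. For $A\ge A_0$, let $\mathcal M$ be the class of smooth positive models that satisfy \eqref{eq:class} at all $\lambda\in\Lambda$ and whose ELBO is $\frac12$-strongly concave on $\Lambda$. For all large $n$, any algorithm with expected cost at most $n$ on $\mathcal M$ that estimates one of $L(\lambda^\circ)$, $\nabla L(\lambda^\circ)$ or $\lambda^*$ has root mean squared error at least $ce_n$ on some model in $\mathcal M$.
\end{theorem}

\begin{proof}
Let $K=\lceil(n/\log^\gamma n)^{1/p}\rceil$ and $J=\lceil2n/K\rceil$. For large $n$,
\begin{equation}\label{eq:JK}
K^{p-1}\log^\gamma K\le CJ,\qquad C^{-1}e_n\le\frac{\log K}{J}\le Ce_n .
\end{equation}
Let $F_0\equiv1$, and divide $[1,2]\times[0,1]$ into $JK$ equal rectangles $I\times I'$ with $|I|=1/J$ and $|I'|=1/K$. In the run on $F_0$, the support of one of the functions $h$ in \eqref{eq:bump} is queried with probability at most $n/(JK)\le1/2$. Put $F_1=F_0+h$.

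On $[1,2]$, both $q_\lambda$ and $G$ are bounded uniformly in $\lambda\in\Lambda$. By \eqref{eq:bumpprop}, the left side of \eqref{eq:class} for either model is at most
\[
C\Big(1+\frac{K^{p-1}}J+\frac{(\log K)^{p'}}J+\frac{K^p\log^\gamma K}{JK}\Big).
\]
By \eqref{eq:JK}, this is bounded by a constant $A_0$. The two ELBOs are
\[
L_0(\lambda)=\log\lambda_2-\frac{\lambda_1^2+\lambda_2^2-1}2,\qquad
L_1(\lambda)=L_0(\lambda)+(p-1)\log K\int\eta_I(\theta)q_\lambda(\theta)\dd\theta .
\]
On $\Lambda$, the Hessian of $L_0$ has eigenvalues in $[-5,-1]$, and the Hessian of $L_1-L_0$ is $O(e_n)$. For large $n$, the Hessian of $L_1$ therefore has eigenvalues in $[-6,-1/2]$. Hence $F_0,F_1\in\mathcal M$.

Since $I\subset[1,2]$, both $L_1-L_0$ and its derivative in $\lambda_1$ are at least a constant times $e_n$ at $\lambda^\circ$. The function $L_0$ is maximized at $\lambda^\circ$, where its gradient vanishes. The maximizer of $L_1$ either lies on the boundary of $\Lambda$, at distance at least $1/2$ from $\lambda^\circ$, or is a zero of $\nabla L_1$, at distance at least $\norm{\nabla L_1(\lambda^\circ)}/6$ from $\lambda^\circ$.

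So for each of the three quantities, its values $z_0,z_1$ under the two models satisfy $\norm{z_0-z_1}\ge c'e_n$ with $c'>0$. With a common seed, the two outputs agree with probability at least $1/2$. On that event the two squared errors sum to at least $\norm{z_0-z_1}^2/2$. One of the two mean squared errors is therefore at least $\norm{z_0-z_1}^2/8$.
\end{proof}

For $p=2$ and $\gamma=0$, the worst-case cost of reaching an error $\varepsilon$ thus has exact order $\varepsilon^{-2}\log^2(1/\varepsilon)$. Within the classes \eqref{eq:class}, the usual Monte Carlo cost $\varepsilon^{-2}$ is attained only at $p=\gamma=2$. This is the same threshold as for unbiased estimation with finite variance.

\section{Incorporating RQMC}\label{se:RQMC}
The upper bounds carry over to RQMC with no condition on the variation of the integrand. Replace each draw of $F(\theta,v)$ in Algorithm~\ref{alg} by an average $M^{-1}\sum_{i=1}^MF(\theta,v_i)$. Here each $v_i$ is uniform, and the point set is randomized independently for each draw. The conditional mean is unchanged, and by Minkowski's inequality $\kappa(\theta)$ does not increase. Hence \eqref{eq:cond} remains true with the original $\Xi$. Theorems~\ref{thm:upper} and \ref{thm:rateup} then hold under the same hypotheses, with the cost bounds multiplied by $M$.

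The lower bounds allow arbitrary query points, so RQMC cannot move the thresholds. Bounded variation for each $\theta$ does not help either. Consider the models built for Theorem~\ref{thm:lower}(a) with $p=2$. Each $F(\theta,\cdot)$ is smooth on $[0,1]$. Its variation is at most $CK_j\ell(\theta)$ when $\theta$ lies in the $j$th selected interval, and is zero for all other $\theta$. Since $\sum_jK_j/J_j\le1$, the variation divided by $\ell(\theta)$ even has a finite mean. The RQMC theorems of \cite[Section 5]{HXW} assume weighted second moments of the variation, so there is no conflict with them.

\section{An example from approximate Bayesian computation}\label{se:ABC}
The range $p<2$ already occurs in the toy example of \cite{HXW,Ong}. There are $d$ independent $N(\theta,1)$ observations, $y^*=0$, and the prior is $N(0,1)$. The estimate $F$ is a Gaussian kernel of variance $h$ evaluated at a simulated data set. Gaussian convolution gives
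\[
\ell(\theta)\propto\exp\Big(-\frac{d\,\theta^2}{2(1+h)}\Big),\qquad
\E[W^p\mid\theta]\propto\exp\Big(\frac{d\,p(p-1)\,\theta^2}{2(1+h)(p+h)}\Big).
\]
For $q_\lambda=N(0,\sigma^2)$, the variable $D$ has all moments and $\ell$ is bounded. The moments $\E[W^p]$ and $\E[\Xi^p]$ are finite exactly when
\[
d\,\sigma^2p(p-1)<(1+h)(p+h).
\]
The experiment in \cite{HXW} takes $d=4$ and $h=0.1$ and starts from $\sigma=1$. At that starting point, the condition reads $p<1.296\ldots$, so \eqref{eq:hxw} fails. Theorem~\ref{thm:upper}(ii) still provides an unbiased gradient with finite expected cost and a finite moment of order $1.29$.

Now replace the kernel by the indicator of a ball centered at $y^*$. Then $W$ vanishes with positive probability, and the logarithms in the MLMC corrections are infinite with positive probability. Here $\E[W^p\mid\theta]=\ell(\theta)^{1-p}$ and $\log\ell(\theta)=-d\,\theta^2/2+O(1+|\theta|)$. So Theorem~\ref{thm:upper}(ii) applies whenever $d\,\sigma^2(p-1)<1$. In particular, it gives finite variance and finite expected cost when $\sigma^2<1/d$.

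\section{Concluding remarks}\label{se:concl}
We have identified the moment of the likelihood noise that Gaussian VB requires. For a proper posterior and $\E[D^2]<\infty$, a score-weighted second moment of $W\log W$ yields an unbiased gradient with finite variance and finite expected cost, and no moment of smaller order does so for all models. For bounded likelihoods, the threshold drops to a score-weighted second moment of $W$. Positivity of the estimate and moments of $\log W$ are requirements of the MLMC construction, and they can be removed by changing the estimator.

Our lower bounds concern algorithms that must work on a whole class of models. A method tailored to one model can do better. We have not optimized the constants or compared Algorithm~\ref{alg} with MLMC numerically, and MLMC may well be cheaper when the weights are well behaved.

\end{document}
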